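\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\TV}[1]{\nrm{#1}_{\mathrm{TV}}}
\newcommand{\pred}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\Var}{Var}

\title{A Sharp Strong Law of Large Numbers for $\eta$-Mixing Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the $\eta$-mixing coefficients of a process must decay for its empirical measure to concentrate at the rate of independent data. Let $\eta(k)$ be the coefficient at lag $k$. The strong law of Kontorovich and Brockwell gives this rate when $\sum_k\eta(k)<\infty$. We show that the exact condition is $\sum_k\eta(k)/\sqrt k<\infty$. This follows from a finite-sample bound for arbitrary, possibly inhomogeneous, processes. Moving averages show that the bound is sharp, up to absolute constants in the prefactor and the exponent, for every decay profile below $k^{-1/2}$. The strong law itself holds when $\eta(k)\le c/\sqrt k$ for a small absolute constant $c$, and can fail when $\eta(k)\le\pi/\sqrt k$.
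\end{abstract}

\section{Introduction}

A strong law of large numbers guarantees that observed frequencies eventually settle down. To decide how many observations are enough, one also needs a deviation bound at a fixed sample size. For independent data, the inequality of \cite{hoeffding63} supplies both: an error of size $t$ after $n$ observations has probability at most $2e^{-2nt^2}$. Strong laws for mixing sequences go back at least to \cite{blum63}, and it is natural to ask how much dependence a bound of Hoeffding's form can tolerate.

\cite{kb08} approached this question through the $\eta$-mixing coefficients $\bar\eta_{ij}$. These measure, in total variation, the effect of the $i$th observation on the joint law of the observations from time $j$ onward. Their main result (Theorem 4.1 there) concerns the empirical measure $\hat P_n$ of a process with densities. If $\E\hat P_n$ is within $\eps$ of $\nu$ in total variation, it states that
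\begin{equation}\label{eq:kb}
\P\{|\hat P_n(A)-\nu(A)|>t+\eps\}\le2\exp\left(-\frac{nt^2}{2\nrm{\Delta_n}_\infty^2}\right),
\qquad
\nrm{\Delta_n}_\infty=\max_i\Big(1+\sum_{j=i+1}^n\bar\eta_{ij}\Big).
\end{equation}
Suppose that $\bar\eta_{i,i+k}\le b_k$. Then (\ref{eq:kb}) has the independent rate if $\sum b_k<\infty$. For $b_k=k^{-a}$ with $1/2<a<1$, its exponent is only of order $n^{2a-1}t^2$. For $b_k=c/\sqrt k$ the bound does not tend to zero, however small $c>0$ is.

The inequality behind (\ref{eq:kb}) is due to \cite{kontram08} and \cite{chazottes07}, with precursors in \cite{marton98}, \cite{samson00} and \cite{rio00}. Later versions sharpen the constant, allow blocks and general state spaces, and replace the row sum by other norms of a coupling matrix; see \cite{paulin15} and \cite{kontrag17}. For sums, \citet[Lemma 22]{dmpu09} require only that the sup-norms of the martingale projections of a single term be summable. \cite{puw07} work instead with conditional expectations given the whole past, which the $\eta$-mixing coefficients bound through the tails $\sum_{l\ge k}b_l$. When fed the hypothesis $\bar\eta_{i,i+k}\le b_k$, all of these estimates ask for at least $\sum b_k<\infty$. There are also results for chains with infinite memory, under assumptions on the transition kernel \citep{cgt20,gt20,ad26}. To our knowledge, the decay of $\bar\eta_{ij}$ that is actually needed has not been identified.

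We identify it here. Our main result (Theorem \ref{thm:lln}) replaces $\nrm{\Delta_n}_\infty$ in (\ref{eq:kb}) by a quantity $K_n$ that is never larger and satisfies
\begin{equation}\label{eq:introK}
K_n\le C\exp\Big(C\sum_{k<n}\Big(\frac{b_k}{\sqrt k}+b_k^2\Big)\Big),
\end{equation}
where $C$ is an absolute constant. For nonincreasing $b_k$, this and the examples of Section \ref{sec:ma} give the following picture.
\begin{itemize}
\item A bound $2e^{-cnt^2}$ holds for all processes with $\bar\eta_{i,i+k}\le b_k$ \emph{if and only if} $\sum b_k/\sqrt k<\infty$ (Corollary \ref{cor:iff}). For $b_k=k^{-a}$ the threshold is thus $a=1/2$ rather than $a=1$. For $b_k=k^{-1/2}(\log ek)^{-a}$ it is $a=1$.
\item For every profile $b_k\le k^{-1/2}$, the bound (\ref{eq:introK}) is attained up to the values of the two constants (Theorem \ref{thm:lower}). Outside this range the term $b_k^2$ cannot be dropped (Remark \ref{rem:squares}).
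\item The strong law holds for $b_k=c/\sqrt k$ when $c$ is small (Corollary \ref{cor:as}). Even the weak law can fail for $b_k=\pi/\sqrt k$ (Theorem \ref{thm:walk}).
\end{itemize}

The gain comes from the fact that $\bar\eta_{ij}$ controls the \emph{joint} law of the future. The usual argument bounds the effect of one observation on a sum of $k$ distant terms by $k$ times the mixing coefficient. If that sum fluctuates only on the scale $\sqrt k$, one may hope to replace $k$ by $\sqrt k$, and so to use concentration at one scale to prove it at the next. Dyadic recursions of this general kind are classical for the variance of $\rho$-mixing sums \citep{ibragimov75,bradley81}, and a dyadic decomposition also underlies \cite{puw07}. The difficulty here is that total variation controls only bounded functions, and truncating the sum loses a logarithm. Our key step (Theorem \ref{thm:block}) stops the sum at a \emph{fixed} multiple of its natural scale. It then shows that what is left over is a small fraction of a quantity that the recursion already carries.

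The results concern sums, as does (\ref{eq:kb}). We make no claim about general Lipschitz functions or about uniform laws. Our absolute constants are computable but large, so the improvement lies in the dependence on the mixing coefficients. We do not determine the critical constant in front of $k^{-1/2}$.

Section \ref{sec:notation} fixes the notation. Section \ref{sec:conc} contains the martingale estimates, and Section \ref{sec:slln} deduces the strong law from them. Section \ref{sec:ma} bounds the mixing coefficients of moving averages and uses them to prove sharpness. Standard facts about subgaussian norms are proved in the Appendix.

\section{Notation and Definitions}
\label{sec:notation}

Let $X_1,X_2,\ldots$ be random elements of an arbitrary measurable space $(\Omega,\calF)$, with empirical measure
\[
\hat P_n(A)=\frac1n\sum_{j=1}^n\pred{X_j\in A},\qquad A\in\calF.
\]
Put $\calF_i=\sigma(X_1,\ldots,X_i)$, with $\calF_0$ trivial, and write $\E_i$ and $\P_i$ for expectation and probability given $\calF_i$. Relations between random variables hold almost surely. The letters $C,c$ denote positive absolute constants that may change from line to line. For probability measures, $\TV{\mu-\mu'}=\sup_B|\mu(B)-\mu'(B)|$.

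Fix the sample size $n$. For $1\le i<j\le n$, the $\eta$-mixing coefficient $\bar\eta_{ij}$ is the essential supremum over $y,w,w'$ of
\[
\TV{\calL(X_{j:n}\mid X_{1:i}=(y,w))-\calL(X_{j:n}\mid X_{1:i}=(y,w'))}.
\]
It is convenient to use a variant that requires no conditioning on null sets:
\[
\eta_{ij}=\sup_{B\in\sigma(X_j,\ldots,X_n)}\nrm{\P_i(B)-\P_{i-1}(B)}_{L_\infty}.
\]
Averaging over $w'$ shows that $\eta_{ij}\le\bar\eta_{ij}$. We prove upper bounds in terms of $\eta_{ij}$, and in the examples we bound $\bar\eta_{ij}$. All the results therefore hold for either coefficient.

Set $\eta_{ii}=1$ for $i\le n$ and $\eta_{ij}=0$ for $j>n$, and define
\[
\eta(k)=\max_i\eta_{i,i+k},\qquad D_m=\max_i\sum_{k=0}^{m-1}\eta_{i,i+k}.
\]
Since $\eta_{ij}$ is nonincreasing in $j$, the function $\eta(k)$ is nonincreasing, and
\begin{equation}\label{eq:D}
D_1=1,\qquad D_m\le D_{lm}\le lD_m\quad(l\ge1),\qquad D_n\le\nrm{\Delta_n}_\infty.
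\end{equation}
These quantities depend on $n$. For asymptotic statements we write $\eta^*(k)$ for the supremum of $\eta(k)$ over $n$.

Fix measurable functions $f_j:\Omega\to[0,1]$ and put $Y_j=f_j(X_j)$ for $j\le n$. In Sections \ref{sec:notation} and \ref{sec:conc} we set $Y_j=0$ and $\calF_j=\calF_n$ for $j>n$. For integers $0\le u\le v$, write
\[
S_{u,v}=\sum_{u<j\le v}Y_j.
\]
The mixing assumption enters only through the following observation.

\begin{lem}\label{lem:tv}
Let $i<j$, and let $g$ be a $[0,1]$-valued measurable function of $Y_j,Y_{j+1},\ldots$ and of an $\calF_{i-1}$-measurable random vector. Then $|\E_ig-\E_{i-1}g|\le\eta_{ij}$.
\end{lem}
\begin{proof}
We may assume $j\le n$. The vector $Y_{j:n}$ has regular conditional laws given $\calF_i$ and given $\calF_{i-1}$. Testing them on a countable generating algebra shows that they are almost surely within $\eta_{ij}$ in total variation. Freeze the $\calF_{i-1}$-measurable argument and integrate $g$ against the two laws.
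\end{proof}

\section{Concentration via Blocks of Martingale Differences}
\label{sec:conc}

\subsection{Two conditional norms}

For a bounded random variable $Z$ and $s\ge0$, define
\begin{align*}
\nrm{Z}_s&=\inf\{a>0:\ \E_se^{Z^2/a^2}\le2\},\\
[Z]_s&=\inf\{a>0:\ \E_se^{\lambda Z}\le e^{\lambda^2a^2/2}\text{ for all }\lambda\in\R\}.
\end{align*}
The second is used only when $\E_sZ=0$. Both are deterministic numbers. We use the following standard properties, often without comment; see the Appendix for proofs.

\begin{lem}\label{lem:norms}
Let $s\le t$.
\begin{itemize}
\item[(a)] Both functionals are norms, and $\nrm{Z}_s$ is monotone in $|Z|$. Moreover $\nrm{1}_s\le2$, $\E_sZ^2\le\nrm{Z}_s^2$, and $\nrm{\E_tZ}_s\le\nrm{Z}_s\le\nrm{Z}_t$.
\item[(b)] If $\E_sZ=0$, then $\nrm{Z}_s\le2[Z]_s$ and $[Z]_s\le\sqrt2\nrm{Z}_s$.
\item[(c)] If $Z$ is $\calF_t$-measurable and $\E_sZ=\E_tZ'=0$, then $[Z+Z']_s^2\le[Z]_s^2+[Z']_t^2$. In particular, martingale differences with $|d_i|\le c_i$ satisfy $[\sum_{s<i\le t}d_i]_s^2\le\sum_{s<i\le t}c_i^2$.
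\item[(d)] $\nrm{\max_{l\le N}|Z_l|}_s\le\sqrt{\log_2(2N)}\,\max_{l\le N}\nrm{Z_l}_s$.
\item[(e)] $\nrm{\max_{i\ge s}(\E_iZ^2)^{1/2}}_s\le2\nrm{Z}_s$.
\end{itemize}
\end{lem}

We follow three quantities as the window length $w$ grows. With all suprema taken over integers $0\le s\le u<v\le s+w$, put
\begin{gather*}
\sigma(w)=\sup\frac{[S_{u,v}-\E_uS_{u,v}]_u}{(v-u)^{1/2}},\qquad
H(w)=\sup\frac{\nrm{(\E_u-\E_s)S_{u,v}}_s}{(v-u)^{1/4}},\\
\Lambda(w)=\max\Big\{1,\ \sup\frac{\nrm{S_{u,v}-\E_sS_{u,v}}_s}{(v-u)^{1/4}}\Big\}.
\end{gather*}
They are finite and nondecreasing in $w$. Our goal is to bound $\sigma(n)$. The quantity $H$ measures the part of a sum that can be predicted before the sum begins. By Lemma \ref{lem:norms}(a,b),
\begin{equation}\label{eq:HLambda}
H(w)\le\Lambda(w)\le1+2\sigma(w)w^{1/4}+H(w).
\end{equation}

\begin{lem}\label{lem:base}
For every $w\ge1$,
\[
\sigma(w)\le D_w,\qquad H(w)\le2D_ww^{1/4},\qquad
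\sigma(2w)\le\sigma(w)+\frac{2H(2w)}{(2w)^{1/4}}.
\]
\end{lem}
\begin{proof}
Let $s\le u<v\le s+w$, $\ell=v-u$ and $d_i=(\E_i-\E_{i-1})S_{u,v}$. For $u<i\le v$ we have $|d_i|\le\sum_{j=i}^v\eta_{ij}\le D_w$, which gives the first claim. For $s<i\le u$, monotonicity in $j$ gives
\[
|d_i|\le\sum_{u<j\le v}\eta_{ij}\le\frac{\ell}{v-i+1}\sum_{j=i}^v\eta_{ij}\le\frac{\ell D_w}{v-i+1}.
\]
The squares of these bounds sum to at most $\ell D_w^2$. Hence $\nrm{(\E_u-\E_s)S_{u,v}}_s\le2D_w\sqrt\ell$, which gives the second claim.

For the third, suppose $w<v-u\le2w$ and put $x=u+w$. Then
\[
S_{u,v}-\E_uS_{u,v}=\big\{(S_{u,x}-\E_uS_{u,x})+(S_{x,v}-\E_xS_{x,v})\big\}+(\E_x-\E_u)S_{x,v}.
\]
By Lemma \ref{lem:norms}(c), the term in braces has $[\cdot]_u$-norm at most $\sigma(w)\sqrt{v-u}$. The last term has $[\cdot]_u$-norm at most $\sqrt2H(2w)w^{1/4}$. Divide by $\sqrt{v-u}\ge\sqrt w$.
\end{proof}

The exponent $1/4$ in $H$ and $\Lambda$ leaves room for a maximal inequality with no logarithmic loss.

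\begin{lem}\label{lem:max}
Let $s\le u<v\le s+w$. For $u\le x\le v$ put
\[
T_x=S_{u,x}-\E_sS_{u,x},\qquad W_x=(\E_x-\E_s)S_{x,v},
\]
and let $T^*=\max_x|T_x|$ and $W^*=\max_x|W_x|$. There is an absolute constant $C_1\ge1$ such that
\[
\nrm{W^*}_s\le C_1H(w)(v-u)^{1/4},\qquad\nrm{T^*}_s\le(C_1+2)\Lambda(w)(v-u)^{1/4}.
\]
\end{lem}
\begin{proof}
Let $2^P\le v-u<2^{P+1}$. For $0\le p\le P$, let $\mathcal J_p$ consist of the intervals $(v-l2^p,v-(l-1)2^p]$, $l\ge1$, that lie in $(u,v]$. There are fewer than $2^{P-p+1}$ of them. For $J=(a,b]\in\mathcal J_p$ put
\[
N_J=\max_{i\ge s}|\E_i(\E_a-\E_s)S_{a,b}|.
\]
By Lemma \ref{lem:norms}(e), $\nrm{N_J}_s\le2H(w)2^{p/4}$.

The binary expansion of $v-x$ partitions $(x,v]$ into such intervals, with at most one from each $\mathcal J_p$. Each of them has $a\ge x$, so $|(\E_x-\E_s)S_{a,b}|\le N_J$. Therefore $W^*\le\sum_p\max_{J\in\mathcal J_p}N_J$, and Lemma \ref{lem:norms}(d) yields
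\[
\nrm{W^*}_s\le2H(w)\sum_{p=0}^P\sqrt{P-p+2}\;2^{p/4}\le C_1H(w)2^{P/4},
\qquad C_1=2\sum_{q\ge0}\sqrt{q+2}\;2^{-q/4}.
\]
Finally,
\begin{equation}\label{eq:TW}
T_x+W_x=(\E_x-\E_s)S_{u,v}.
\end{equation}
The maximum modulus of the right side has norm at most $2\Lambda(w)(v-u)^{1/4}$, by Lemma \ref{lem:norms}(e). This and $H\le\Lambda$ give the bound on $T^*$.
\end{proof}

\subsection{Bounding a block of martingale differences}

The next result bounds the effect of the observations in $(s,t]$ on a sum over a later interval $(u,v]$.

\begin{thm}\label{thm:block}
For each $\theta\in(0,1)$ there is a constant $C_\theta$, depending only on $\theta$, with the following property. If $0\le s<t\le u<v\le s+w$ and $\eps=\eta(u+1-t)\sqrt{t-s}$, then
\[
\nrm{(\E_t-\E_s)S_{u,v}}_s\le\big(C_\theta\,\eps\,\Lambda(w)+\theta H(w)\big)(v-u)^{1/4}.
\]
\end{thm}

\begin{proof}
Write $Z=S_{u,v}$, $\mu_i=\E_iZ$, $\gamma=\eta(u+1-t)$ and $V=\Lambda(w)(v-u)^{1/4}\ge1$. We always have $\nrm{\mu_t-\mu_s}_s\le V$. Taking $C_\theta\ge4$, we may therefore assume $\gamma\le\eps<1/4$.

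Call $L$ \emph{admissible} if it is a sum of martingale differences $d_i$, $s<i\le t$, with $|d_i|\le\gamma$. Such an $L$ has $\nrm{L}_s\le2\eps$. We derive two pointwise bounds on $|\mu_t-\mu_s|$ in terms of admissible variables, and then combine them.

\emph{Step 1: a bound for large movements.}
By the definition of $\Lambda$ and Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\P_i\{|Z-\mu_i|>2V\}\le1/4,\qquad s\le i\le t.
\end{equation}
For $s<i\le t$, Lemma \ref{lem:tv} then gives $\P_i\{|Z-\mu_{i-1}|>2V\}\le1/4+\gamma<1/2$. So with positive $\P_i$-probability, $Z$ is within $2V$ of both $\mu_i$ and $\mu_{i-1}$. Hence $|\mu_i-\mu_{i-1}|\le4V$.

Define an adapted sequence by $a_s=\mu_s$ and the following rule. If $|\mu_i-a_{i-1}|\le4V$, put $a_i=a_{i-1}$. Otherwise put $a_i=\mu_i$ and call $i$ a \emph{reset}. Then $|\mu_i-a_i|\le4V$ for all $i$, and each reset moves the sequence by at most $8V$. If $N$ is the number of resets in $(s,t]$, we get $|\mu_t-\mu_s|\le4V+8VN$.

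Let $B_i=\{|Z-a_i|>2V\}$. By Lemma \ref{lem:tv},
\[
L_1=\sum_{s<i\le t}\big(\P_i(B_{i-1})-\P_{i-1}(B_{i-1})\big)
\]
is admissible. Rearranging the sum,
\[
L_1=\sum_{s<i\le t}\big(\P_i(B_{i-1})-\P_i(B_i)\big)+\P_t(B_t)-\P_s(B_s).
\]
The $i$th summand vanishes unless $i$ is a reset. At a reset, $|Z-\mu_i|\le2V$ forces $|Z-a_{i-1}|>2V$, so (\ref{eq:cheb}) gives $\P_i(B_{i-1})\ge3/4$ and $\P_i(B_i)\le1/4$. Also $\P_s(B_s)\le1/4$. Thus $L_1\ge N/2-1/4$, and
\begin{equation}\label{eq:coarse}
|\mu_t-\mu_s|\le8V+16V|L_1|.
\end{equation}

\emph{Step 2: stopping the sum.}
Use the notation of Lemma \ref{lem:max}, and put $\delta=\theta/(6C_1)$ and $\rho=(C_1+2)/\delta$. Let $B=\{T^*>\rho V\}$. By that lemma and Chebyshev's inequality, $\P_s(B)\le\delta^2$. Let $\tau$ be the first $x\in[u,v]$ with $|T_x|>\rho V$, and let $\tau=v$ if there is none. Since $T_u=0$ and $|T_x-T_{x-1}|\le1$, we have $|T_\tau|\le\rho V+1\le2\rho V$.

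Both $T_\tau$ and the indicator of $B$ are functions of $Y_{u+1},\ldots,Y_v$ and of the $\calF_s$-measurable vector $(\E_sY_j)_{u<j\le v}$. So Lemma \ref{lem:tv} provides admissible $L_2$ and $L_3$ with
\[
(\E_t-\E_s)T_\tau=4\rho VL_2,\qquad\P_t(B)=\P_s(B)+L_3.
\]
The right side of (\ref{eq:TW}) is a martingale in $x$, and $\tau\ge u\ge t$ is a bounded stopping time. Optional stopping gives
\[
\mu_t-\mu_s=(\E_t-\E_s)(T_\tau+W_\tau)=4\rho VL_2+\E_tW_\tau-\E_sW_\tau.
\]
Outside $B$ we have $W_\tau=W_v=0$. Put $\hat W=\max_{i\ge s}(\E_i(W^*)^2)^{1/2}$. The Cauchy--Schwarz inequality gives $|\E_iW_\tau|\le\hat W\,\P_i(B)^{1/2}$ for $i=s,t$. Consequently,
\begin{equation}\label{eq:fine}
|\mu_t-\mu_s|\le4\rho V|L_2|+3\delta\hat W\qquad\text{on the event }\{|L_3|\le3\delta^2\}.
\end{equation}

\emph{Step 3: combining the bounds.}
Outside the event in (\ref{eq:fine}), we use (\ref{eq:coarse}) together with $8\le3|L_3|/\delta^2$. In all cases, then,
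\[
|\mu_t-\mu_s|\le V\big(16|L_1|+4\rho|L_2|+3\delta^{-2}|L_3|\big)+3\delta\hat W.
\]
By Lemmas \ref{lem:norms}(e) and \ref{lem:max}, $\nrm{\hat W}_s\le2C_1H(w)(v-u)^{1/4}$. Taking norms proves the theorem with $C_\theta=2(16+4\rho+3\delta^{-2})$.
\end{proof}

\subsection{Passing from one scale to the next}

We first obtain a rough bound on the growth of $\Lambda$, which needs no smallness of the mixing coefficients.

\begin{lem}\label{lem:growth}
For even $w$, we have $\Lambda(4w)\le\exp\big(C(1+w\,\eta(w/2)^2)\big)\Lambda(w)$.
\end{lem}
\begin{proof}
Let $\ell$ be the largest integer in $[1,w/2]$ with $C_{1/4}\,\eta(w/2)\sqrt\ell\le1/4$, and let $\ell=1$ if there is none. Then $\lceil3w/\ell\rceil\le C(1+w\,\eta(w/2)^2)$. It therefore suffices to show that
\begin{equation}\label{eq:step}
\Lambda(w'+\ell)\le4\Lambda(w')\qquad\text{for all }w'\ge w.
\end{equation}
Take $s\le u<v\le s+w'+\ell$. We may assume $v>s+w'$. Put $x=\max(u,s+w')$ and split $S_{u,v}=S_{u,x}+S_{x,v}$. The first sum, possibly empty, satisfies $\nrm{S_{u,x}-\E_sS_{u,x}}_s\le\Lambda(w')(v-u)^{1/4}$.

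If $\ell=1$, then $S_{x,v}=Y_v$ and $\nrm{Y_v-\E_sY_v}_s\le2$. So $\Lambda(w'+1)\le\Lambda(w')+2$, which implies (\ref{eq:step}).

If $\ell>1$, put $t=s+\ell\le x$. Since $v\le t+w'$, we have $\nrm{S_{x,v}-\E_tS_{x,v}}_s\le\Lambda(w')(v-u)^{1/4}$. Since $x+1-t>w/2$, Theorem \ref{thm:block} with $\theta=1/4$ and the inequality $H\le\Lambda$ give
\[
\nrm{(\E_t-\E_s)S_{x,v}}_s\le\tfrac12\Lambda(w'+\ell)(v-u)^{1/4}.
\]
Adding the three bounds yields $\Lambda(w'+\ell)\le2\Lambda(w')+\frac12\Lambda(w'+\ell)$, which is (\ref{eq:step}).
\end{proof}

Lemma \ref{lem:growth} loses a constant factor at every scale. The next theorem removes this loss.

\begin{thm}\label{thm:scales}
There is an absolute constant $C_0$ such that, for $1\le m\le n$,
\[
\max\Big\{\sigma(n),\frac{\Lambda(n)}{n^{1/4}}\Big\}\le C_0D_m\exp\Big(C_0\sum_{k=m}^{n-1}\Big(\frac{\eta(k)}{\sqrt k}+\eta(k)^2\Big)\Big).
\]
\end{thm}
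\begin{proof}
For $r\ge0$ put
\[
w_r=2^{r+2}m,\qquad\eps_r=\sqrt{w_r}\,\eta(w_r/2),\qquad H_r=\frac{H(w_r)}{w_r^{1/4}},\qquad\Lambda_r=\frac{\Lambda(w_r)}{w_r^{1/4}}.
\]
Comparing $\eps_r$ with the terms $w_r/4\le k<w_r/2$, and recalling that $\eta(k)=0$ for $k\ge n$, we find
\begin{equation}\label{eq:condense}
\sum_{r\ge0}(\eps_r+\eps_r^2)\le4\sum_{k=m}^{n-1}\Big(\frac{\eta(k)}{\sqrt k}+\eta(k)^2\Big).
\end{equation}
Let $\Gamma_R=D_m+\sum_{r=1}^RH_r$ for $R\ge0$. Lemma \ref{lem:base} and (\ref{eq:D}) give $\sigma(w_0)\le4D_m$, $H_0\le8D_m$ and $H_1\le16D_m$. Iterating the last inequality of Lemma \ref{lem:base}, and then using (\ref{eq:HLambda}), we obtain
\begin{equation}\label{eq:byGamma}
\sigma(w_R)\le4\Gamma_R,\qquad\Lambda_R\le17\Gamma_R.
\end{equation}
It remains to bound $\Gamma_R$.

Let $r\ge1$ and $s\le u<v\le s+w_r$. For $0\le p\le r$ put
\[
s_p=\max(s,u-w_p),\qquad v_p=\min(v,u+w_p),\qquad Q_p=(\E_u-\E_{s_p})S_{u,v_p}.
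\]
Then $Q_r=(\E_u-\E_s)S_{u,v}$ and $\nrm{Q_0}_s\le H(w_1)(v-u)^{1/4}$. Moreover,
\[
Q_{p+1}-Q_p=(\E_{s_p}-\E_{s_{p+1}})S_{u,v_{p+1}}+(\E_u-\E_{s_p})S_{v_p,v_{p+1}}.
\]
The first term vanishes unless $s_p=u-w_p$, and the second vanishes unless $v_p=u+w_p$. So each nonzero term has the form treated in Theorem \ref{thm:block}, with a conditioning block of length at most $w_p$, a lag of $w_p+1$, and a window of length at most $w_{\min(p+2,r)}$. In particular its $\eps$ is at most $\eps_p$. Applying that theorem with $\theta=1/64$ and summing over $p$ gives
\[
H(w_r)\le H(w_1)+2\sum_{p=0}^{r-1}\big(C_\theta\,\eps_p\Lambda(w_{p+2})+\theta H(w_{\min(p+2,r)})\big).
\]
With $\kappa=2^{-1/4}$, this implies
\[
H_r\le\kappa^{r-1}H_1+2\sum_{p=0}^{r-1}\kappa^{r-p-2}\big(C_\theta\,\eps_p\Lambda_{p+2}+\theta H_{\min(p+2,r)}\big).
\]
Sum over $1\le r\le R$. We have $\sum_{q\ge-1}\kappa^q\le8$, and $H_{\min(p+2,r)}$ is either $H_{p+1}$ or $H_{p+2}$, with index at most $R$. Hence
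\[
\sum_{r=1}^RH_r\le8H_1+16C_\theta\sum_{p<R}\eps_p\Lambda_{p+2}+32\theta\sum_{r=1}^RH_r.
\]
Since $32\theta=1/2$, the last term can be absorbed into the left side. By Lemma \ref{lem:growth} and (\ref{eq:byGamma}), $\Lambda_{p+2}\le Ce^{C\eps_p^2}\Gamma_p$. Therefore
\[
\Gamma_R\le CD_m+\sum_{p<R}C\eps_pe^{C\eps_p^2}\,\Gamma_p\qquad(R\ge0).
\]
Induction on $R$, followed by the inequality $1+ae^b\le e^{a+b}$ for $a,b\ge0$, yields
\[
\Gamma_R\le CD_m\prod_{p<R}\big(1+C\eps_pe^{C\eps_p^2}\big)\le CD_m\exp\Big(C\sum_{p\ge0}(\eps_p+\eps_p^2)\Big).
\]
Take the least $R$ with $w_R\ge n$, so that $w_R\le4n$. The theorem follows from (\ref{eq:condense}) and (\ref{eq:byGamma}).
\end{proof}

\section{The Strong Law of Large Numbers}
\label{sec:slln}

With $C_0$ as in Theorem \ref{thm:scales}, define
\[
K_n=\min\bigg\{D_n,\ \min_{1\le m\le n}C_0D_m\exp\Big(C_0\sum_{k=m}^{n-1}\Big(\frac{\eta(k)}{\sqrt k}+\eta(k)^2\Big)\Big)\bigg\}.
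\]
Thus $K_n\le\nrm{\Delta_n}_\infty$, and the choice $m=1$ gives (\ref{eq:introK}). A larger $m$ is useful when the dependence at short lags is strong, since those lags then enter only through the partial row sum $D_m$. Our main result is the following.

\begin{thm}\label{thm:lln}
Let $X_1,\ldots,X_n$ be any random elements of a measurable space $(\Omega,\calF)$. Let $f_j:\Omega\to[0,1]$ be measurable, and put $S_k=\sum_{j\le k}f_j(X_j)$. Then for all $\lambda\in\R$ and $t>0$,
\begin{gather}
\E e^{\lambda(S_n-\E S_n)}\le\exp(\lambda^2nK_n^2/2),\label{eq:mgf}\\
\P\Big\{\max_{k\le n}|S_k-\E S_k|>nt\Big\}\le2\exp(-cnt^2/K_n^2).\label{eq:maximal}
\end{gather}
In particular, if $A\in\calF$ and $|\E\hat P_n(A)-\nu(A)|\le\eps$ for a probability measure $\nu$, then
\begin{equation}\label{eq:main}
\P\{|\hat P_n(A)-\nu(A)|>t+\eps\}\le2\exp\left(-\frac{nt^2}{2K_n^2}\right).
\end{equation}
\end{thm}
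\begin{proof}
Lemma \ref{lem:base} and (\ref{eq:HLambda}) give $\sigma(n)\le D_n$ and $\Lambda(n)\le5D_nn^{1/4}$. Together with Theorem \ref{thm:scales}, this shows that $\sigma(n)\le K_n$ and $\Lambda(n)\le5K_nn^{1/4}$. The first inequality gives (\ref{eq:mgf}), and (\ref{eq:main}) follows by Chernoff's bound. The second, with Lemma \ref{lem:max} for $s=u=0$ and $v=w=n$, gives $\nrm{\max_k|S_k-\E S_k|}_0\le CK_n\sqrt n$. Markov's inequality then yields (\ref{eq:maximal}).
\end{proof}

\begin{cor}\label{cor:as}
Let $X_1,X_2,\ldots$ be any process, and let $A\in\calF$.
\begin{itemize}
\item[(a)] If $\sum_k\eta^*(k)/\sqrt k<\infty$, then $K=\sup_nK_n<\infty$, and almost surely
\[
\limsup_{n\to\infty}\sqrt{\frac{n}{\log\log n}}\;|\hat P_n(A)-\E\hat P_n(A)|\le CK.
\]
\item[(b)] If $\beta=\limsup_n(\log n)^{-1}\sum_{k\le n}\eta^*(k)^2$ is finite, then $K_n\le n^{C_0(\beta+\sqrt\beta)+o(1)}$.
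\item[(c)] There is an absolute constant $c_0>0$ such that $\hat P_n(A)-\E\hat P_n(A)\to0$ almost surely whenever $\beta\le c_0^2$. This applies in particular if $\limsup_k\sqrt k\,\eta^*(k)\le c_0$. If in addition $\Omega$ is a separable metric space with its Borel $\sigma$-algebra and $\E\hat P_n\to\nu$ weakly, then $\hat P_n\to\nu$ weakly, almost surely.
\end{itemize}
\end{cor}
\begin{proof}
(a) Let $M$ be the sum of the series. Monotonicity gives $\sqrt k\,\eta^*(k)\le M$, so $\sum_k\eta^*(k)^2\le M^2$ and $K\le C_0e^{C_0(M+M^2)}$. Now apply (\ref{eq:maximal}) along $n=2^r$, with $t$ a large absolute multiple of $K\sqrt{\log\log n/n}$, and use the Borel--Cantelli lemma.

(b) Take $m=1$, and note that by the Cauchy--Schwarz inequality
\[
\sum_{k\le n}\frac{\eta^*(k)}{\sqrt k}\le(1+\log n)^{1/2}\Big(\sum_{k\le n}\eta^*(k)^2\Big)^{1/2}.
\]

(c) Choose $c_0$ with $C_0(c_0^2+c_0)<1/2$. By (b), the right side of (\ref{eq:maximal}) is summable in $n$ for every $t>0$. This proves almost sure convergence for each $[0,1]$-valued function. For weak convergence, apply it to a countable convergence-determining family of continuous functions.
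\end{proof}

\section{Moving Averages and Sharpness}
\label{sec:ma}

Let $\xi_1,\xi_2,\ldots$ be independent, with the common density $q(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Given a formal power series $\psi(z)=\sum_{l\ge0}\psi_lz^l$ with $\psi_0>0$, consider the real-valued process
\begin{equation}\label{eq:ma}
X_j=\sum_{i=1}^j\psi_{j-i}\,\xi_i.
\end{equation}
Its finite-dimensional laws have Lebesgue densities. Throughout this section $A=(0,\infty)$, except where an arbitrary set is specified. For a power series, $\nrm{\cdot}_{H^2}$ denotes the $\ell_2$ norm of its coefficients.

The history $X_{1:i}$ determines $\xi_{1:i}$, and the conditional law of the future is obtained by drawing the later innovations afresh. For histories outside the support, we use the version of the conditional law that first truncates the recovered innovations to $[-1,1]$.

\subsection{Bounding $\bar\eta_{ij}$ via shifts of the innovations}

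\begin{lem}\label{lem:shift}
Let $G(z)=1+\sum_{l\ge1}g_lz^l$ be a formal power series such that $\psi G$ is a polynomial of degree less than $k$. Then $\bar\eta_{i,i+k}\le\pi\nrm{G-1}_{H^2}$ for all $i$ and $n$.
\end{lem}
\begin{proof}
The function $\sqrt q$ is absolutely continuous on $\R$, and its derivative has $L_2$ norm $\pi/2$. So translating it by $a$ moves it by at most $\pi|a|/2$ in $L_2$. Total variation is at most the $L_2$ distance between the square roots of the densities, and the square of that distance is subadditive over products. Hence shifting finitely many innovations by amounts $a_l$ changes their joint law by at most
\begin{equation}\label{eq:hell}
\frac\pi2\Big(\sum_la_l^2\Big)^{1/2}
\end{equation}
in total variation.

Two histories that differ only at time $i$ have the same earlier innovations, and their $i$th innovations differ by some $\delta$ with $|\delta|\le2$. Continue the first with $(\xi_{i+l})_{l\ge1}$ and the second with $(\xi_{i+l}+\delta g_l)_{l\ge1}$. At time $i+l$ the two paths differ by $\delta$ times the coefficient of $z^l$ in $\psi G$, so they agree from time $i+k$ onward. By (\ref{eq:hell}), the shifted continuation is within $\pi\nrm{G-1}_{H^2}$ of a correctly distributed one.
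\end{proof}

\subsection{A lower bound on the variance}

\begin{lem}\label{lem:var}
Suppose that all $\psi_l\ge0$, that $1\le\psi_0\le6/5$, and that $\sum_{1\le l<n}\psi_l^2\le1/25$. Then
\[
n\Var\hat P_n(A)\ge c\Big(\sum_{l\le n/2}\psi_l\Big)^2.
\]
\end{lem}
\begin{proof}
Let $i\le j\le n$ and write $X_j=\psi_{j-i}\xi_i+\zeta$, with $\zeta$ independent of $\xi_i$. By the symmetry of $\xi_i$,
\begin{equation}\label{eq:cov}
\E\,\xi_i\pred{X_j>0}=\tfrac12\,\E\,|\xi_i|\,\pred{-\psi_{j-i}|\xi_i|<\zeta\le\psi_{j-i}|\xi_i|}.
\end{equation}
If $i=j$, then $\E\zeta^2\le1/25$, so $|\zeta|\le2/5$ with probability at least $3/4$. Restricting to $|\xi_i|>1/2$ shows that (\ref{eq:cov}) is at least $c\psi_0$.

If $i<j$, then $\zeta=\psi_0\xi_j+\zeta'$, where $\zeta'$ is independent of $\xi_j$ and $|\zeta'|\le2/5$ with probability at least $3/4$. So on $[-1/5,1/5]$ the density of $\zeta$ is at least $\frac34\cdot\frac56\cos^2(3\pi/10)>1/5$. Since $\psi_{j-i}\le1/5$, the expression (\ref{eq:cov}) is at least $c\psi_{j-i}$.

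The $\xi_i$ are centered and orthogonal, and $\xi_i$ is independent of $X_j$ for $j<i$. Bessel's inequality now gives
\[
\Var\big(n\hat P_n(A)\big)\ge c\sum_{i=1}^n\Big(\sum_{l\le n-i}\psi_l\Big)^2.
\]
At least $n/2$ of the indices $i$ have $n-i\ge\lfloor n/2\rfloor$.
\end{proof}

\subsection{Sharpness of the deviation bound}

\begin{thm}\label{thm:lower}
Let $b_1\ge b_2\ge\cdots\ge0$ satisfy $b_k\le k^{-1/2}$. There is a process of the form (\ref{eq:ma}) such that $\bar\eta_{i,i+k}\le b_k$ for all $i,k,n$, the measures $\E\hat P_n$ converge in total variation, and
\[
n\Var\hat P_n(A)\ge c\exp\Big(c\sum_{k\le n}\frac{b_k}{\sqrt k}\Big)\qquad\text{for all }n.
\]
\end{thm}

For these profiles $b_k^2\le b_k/\sqrt k$. So (\ref{eq:mgf}) gives, for every process with $\bar\eta_{i,i+k}\le b_k$, the matching bound $n\Var\hat P_n(A)\le K_n^2\le C\exp(C\sum_{k\le n}b_k/\sqrt k)$.

\begin{proof}
For $r\ge1$ and $N=2^r$, define
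\[
p_r(z)=\frac1N\Big(1+2\sum_{l=1}^{N-1}\Big(1-\frac lN\Big)z^l\Big).
\]
Its coefficients lie in $[0,2/N]$ and sum to $1$, so $\nrm{p_r}_{H^2}\le\sqrt2\,2^{-r/2}$ and $|p_r|\le1$ on the unit disc. On the unit circle, $\operatorname{Re}p_r$ is a positive multiple of the Fej\'er kernel. Hence $\operatorname{Re}p_r\ge0$ throughout the disc. Put
\[
t_r=b_{2^{r+1}},\qquad a_r=\tfrac1{20}\,2^{r/2}(t_r-t_{r+1})\in[0,\tfrac1{20}],\qquad\Pi_R=\prod_{r=1}^R(1+a_rp_r),
\]
with $\Pi_0=1$. The polynomial $\Pi_R$ has degree less than $2^{R+1}$. Its coefficients are nonnegative and nondecreasing in $R$, and
\[
\sum_{R\ge1}\nrm{\Pi_R-\Pi_{R-1}}_{H^2}\le\frac1{20}\sum_{R\ge1}\sqrt2\,2^{-R/2}\Big(\frac{21}{20}\Big)^{R-1}<\frac15.
\]
So $\Pi_R$ converges, in $H^2$ and locally uniformly in the open disc, to a function $\psi$ with $\nrm{\psi-1}_{H^2}\le1/5$. This $\psi$ satisfies the hypotheses of Lemma \ref{lem:var} for every $n$, and we use it in (\ref{eq:ma}).

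\emph{Mixing coefficients.}
Given $k$, let $R\ge0$ be least with $k<2^{R+2}$. Then $\Pi_R$ has degree less than $k$. Put $F=\prod_{r>R}(1+a_rp_r)^{-1}$, so that $\psi F=\Pi_R$ and $F(0)\ge1/\psi_0\ge5/6$. Because $\operatorname{Re}p_r\ge0$, each factor of $F$ has modulus at most $1$ and differs from $1$ by at most $a_r|p_r|$. Thus $|F-1|\le\sum_{r>R}a_r|p_r|$ in the disc, and
\[
\nrm{F-1}_{H^2}\le\sqrt2\sum_{r>R}a_r2^{-r/2}=\frac{\sqrt2}{20}\,t_{R+1}\le\frac{\sqrt2}{20}\,b_k.
\]
Lemma \ref{lem:shift} with $G=F/F(0)$ gives $\bar\eta_{i,i+k}\le\pi\cdot\frac65\cdot\frac{\sqrt2}{20}\,b_k\le b_k$.

\emph{Variance.}
Given $n$, let $R\ge0$ be least with $n<2^{R+3}$. Then $\Pi_R$ has degree at most $n/2$, so
\[
\sum_{l\le n/2}\psi_l\ge\Pi_R(1)=\prod_{r\le R}(1+a_r)\ge\exp\Big(\frac12\sum_{r\le R}a_r\Big).
\]
Summation by parts and $2^{R/2}t_{R+1}\le1/2$ give
\[
20\sum_{r=1}^Ra_r\ge(1-2^{-1/2})\sum_{r=1}^R2^{r/2}t_r-\frac12.
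\]
On the other hand, grouping the terms dyadically gives $\sum_{k\le n}b_k/\sqrt k\le3+\sqrt2\sum_{r=1}^R2^{r/2}t_r$. The variance bound now follows from Lemma \ref{lem:var}.

\emph{Convergence of the marginals.}
The variable $X_j$ has the law of $\psi_0\xi_1+\zeta_j$, where $\zeta_j=\sum_{1\le l<j}\psi_l\xi_{l+1}$ converges in $L_2$ to some $\zeta_\infty$. By (\ref{eq:hell}), this law is within $\frac\pi2\E|\zeta_j-\zeta_\infty|$ of the law of $\psi_0\xi_1+\zeta_\infty$. So the marginals converge in total variation, and hence so do their averages $\E\hat P_n$.
\end{proof}

\begin{cor}\label{cor:iff}
For any sequence $b_1\ge b_2\ge\cdots\ge0$, the following are equivalent.
\begin{itemize}
\item[(i)] $\sum_kb_k/\sqrt k<\infty$.
\item[(ii)] There is an $a>0$ such that every process with $\bar\eta_{i,i+k}\le b_k$ for all $i,k,n$ satisfies
\[
\P\{|\hat P_n(A)-\E\hat P_n(A)|>t\}\le2e^{-ant^2}
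\]
for all $n$, all $t>0$ and all measurable $A$.
\item[(iii)] Every such process satisfies $\sup_nn\Var\hat P_n(A)<\infty$ for all measurable $A$.
\end{itemize}
\end{cor}
\begin{proof}
Theorem \ref{thm:lln} and the bound on $K$ in the proof of Corollary \ref{cor:as}(a) show that (i) implies (ii). Integrating the tail shows that (ii) implies (iii).

If (i) fails, then $\sum_r2^{r/2}b_{2^r}=\infty$ by Cauchy condensation, and hence $\sum_r\min(2^{r/2}b_{2^r},1)=\infty$. By condensation again, (i) also fails for the sequence $\min(b_k,k^{-1/2})$. Theorem \ref{thm:lower}, applied to this sequence, contradicts (iii).
\end{proof}

\begin{rem}\label{rem:squares}
The squares in the definition of $K_n$ cannot be omitted. For large $n$, put $a=(\log n)/(4n)$ and
\[
\psi(z)=1+\frac{2az}{1-(1+a)z},\qquad G(z)=\frac1{\psi(z)}=1-\frac{2az}{1-(1-a)z}.
\]
Then $\nrm{G-1}_{H^2}^2\le4a$, so Lemma \ref{lem:shift} gives $\bar\eta_{ij}\le2\pi\sqrt a$ for all $i<j$. Consequently $\sum_{k<n}\eta(k)/\sqrt k\le2\pi\sqrt{\log n}$, and a bound without the squares would give $n\Var\hat P_n(A)\le n^{o(1)}$. However,
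\[
\sum_{1\le l<n}\psi_l^2\le4a^2ne^{2an}\to0,\qquad\sum_{l\le n/2}\psi_l=2(1+a)^{\lfloor n/2\rfloor}-1=n^{1/8+o(1)}.
\]
So Lemma \ref{lem:var} gives $n\Var\hat P_n(A)\ge n^{1/4-o(1)}$.
\end{rem}

\subsection{Example: a random walk at the critical rate}

Our last example shows that Corollary \ref{cor:as}(c) is optimal up to the value of $c_0$.

\begin{thm}\label{thm:walk}
The process $X_j=(\xi_1+\cdots+\xi_j)/\sqrt j$ satisfies $\bar\eta_{i,i+k}\le\pi/\sqrt k$ for all $i,k,n$, and $\E\hat P_n$ converges in total variation to a centered normal law. Nevertheless, $\hat P_n(A)$ does not converge in probability to a constant.
\end{thm}
\begin{proof}
Rescaling the coordinates does not change the mixing coefficients, so to bound them we may take $\psi(z)=1/(1-z)$ in (\ref{eq:ma}). Let $G(z)=1-(z+\cdots+z^k)/k$. Since $G(1)=0$, the product $\psi G$ is a polynomial of degree $k-1$. Also $\nrm{G-1}_{H^2}=k^{-1/2}$, so Lemma \ref{lem:shift} gives the first claim.

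By the theorem of \cite{prokhorov52}, normalized sums of i.i.d.\ centered variables with a density and finite variance converge to the normal law in total variation. This gives the second claim. By the theorem of \cite{erdoskac47}, the fraction of positive partial sums of i.i.d.\ centered variables with finite positive variance converges in distribution to the arcsine law. This fraction is $\hat P_n(A)$.
\end{proof}

\appendix

\section{Properties of the conditional norms}

\begin{proof}[Proof of Lemma \ref{lem:norms}]
(a) The triangle inequality follows from the convexity of $e^{x^2}$ for $\nrm{\cdot}_s$, and from H\"older's inequality for $[\cdot]_s$. Monotonicity and $\nrm{1}_s\le2$ are immediate. The remaining claims follow from $1+x\le e^x$, Jensen's inequality and the tower property.

(b) Suppose $[Z]_s\le1$, and let $g$ be an independent standard normal variable. Then
\[
\E_se^{Z^2/4}=\E_se^{gZ/\sqrt2}\le\E e^{g^2/4}=\sqrt2,
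\]
so $\nrm{Z}_s\le2$. Conversely, suppose $\nrm{Z}_s\le1$. For $|\lambda|\le1$, the inequality $e^x\le x+e^{x^2}$ and Jensen's inequality give $\E_se^{\lambda Z}\le2^{\lambda^2}$. For $|\lambda|\ge1$, the inequality $\lambda Z\le\lambda^2/4+Z^2$ gives $\E_se^{\lambda Z}\le2e^{\lambda^2/4}$. Both bounds are at most $e^{\lambda^2}$.

(c) For the first claim, write $\E_se^{\lambda(Z+Z')}=\E_s(e^{\lambda Z}\E_te^{\lambda Z'})$. The second is the inequality of \cite{azuma67}. It follows by iteration, since convexity gives $\E_{i-1}e^{\lambda d_i}\le\cosh(\lambda c_i)\le e^{\lambda^2c_i^2/2}$.

(d) If all $\nrm{Z_l}_s\le1$, then $\E_s\exp(\max_lZ_l^2)\le2N$. Apply Jensen's inequality with the power $1/\log_2(2N)$.

(e) Suppose $\nrm{Z}_s\le1$, and put $M_i=\E_ie^{Z^2/2}$. By Jensen's inequality, $\exp(\E_iZ^2)\le M_i^2$. Doob's $L_2$ inequality, conditionally on $\calF_s$, gives $\E_s\max_{i\ge s}M_i^2\le4\E_se^{Z^2}\le8$. Hence $\E_s\exp(\frac14\max_{i\ge s}\E_iZ^2)\le8^{1/4}<2$.
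\end{proof}

\end{document}
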